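\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Sign-Consistent Gaussian Kernel Classifiers:\\ Uniform Convergence without Margin, Norm or Bandwidth Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian kernel classifier that fits noisy labels has a nearly exponentially small margin, and it has been unclear whether any complexity-based generalization bound survives in this regime. We give such a bound for all kernel expansions in which each coefficient has the sign of its label. This class contains every iterate of the kernel perceptron and of gradient descent on the logistic loss. We assume only that the inputs have a bounded, compactly supported density on $\R^d$. For bandwidths well above $n^{-1/(2d)}$, we prove a finite-sample inequality that contains no norm, margin or sparsity term. It shows that every such expansion with zero training error has limiting risk at most $CR^*\log^{2d+1}(e/R^*)$, where $R^*$ is the Bayes risk. We then take the supremum over all bandwidths $h>0$ and show that the worst-case generalization gap lies asymptotically between $R^*$ and $C(R^*)^c$. Thus uniform convergence holds over the whole class exactly when the labels are noiseless. In particular, the kernel perceptron run to termination, with any data-dependent bandwidth, is consistent for every measurable decision boundary and does not overfit catastrophically under small noise.
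\end{abstract}

\section{Introduction}

Many kernel classifiers take the form $f=\sum_i\alpha_iY_iK_h(\cdot,X_i)$ with $\alpha_i\ge0$, where $K_h$ is the Gaussian kernel of bandwidth $h$. Such expansions go back to the kernel perceptron of \citet{aizerman}. They have one free parameter per observation and can fit any labeling of the sample. Their generalization is therefore usually explained by an additional restriction, such as a large margin, a small norm, few nonzero coefficients or early stopping. We ask what can be guaranteed when all of these are removed. We first treat wide kernels and then let the bandwidth be arbitrary.

\subsection{Generalization without a margin}

\citet{bmm} proved that, under label noise, any Gaussian kernel classifier that fits the sample with a fixed functional margin has norm at least of order $\exp(cn^{1/d})$. Bounds that are polynomial in the norm therefore diverge, including those derived from the perceptron mistake bound. They observed that a useful bound would have to stay between the Bayes risk and one, and they left open whether complexity-based bounds of this kind exist. Their argument remains a central objection to classical generalization theory \citep{sterkenburg}.

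We show that the constraint $\alpha\ge0$ controls complexity by itself. The effective dimension it leaves is governed by the number of labels that disagree with a simple rule.

\paragraph{Contribution 1 (A margin-free oracle inequality)}
With high probability, every such expansion has risk at most twice its training error plus, up to constant and logarithmic factors,
\[
\inf_{g\text{ polynomial}}\Big\{R(g)+\frac{(1+\deg g)^d}{n}\Big\}+\frac1{nh^{2d}}.
\]
This answers the question above for classifiers trained with nonincreasing losses, at all noise levels below a constant that does not depend on $n$. The dependence on the Bayes risk $R^*$ is optimal up to constant and logarithmic factors.

\subsection{Generalization without a bandwidth condition}

Narrow kernels behave differently. As $h\to0$ the class approaches that of weighted nearest neighbor rules with $n$ free weights. A test point can then be classified by training points that are far away from it.

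\paragraph{Contribution 2 (Uniform convergence over all bandwidths)}
We bound the gap between test and training error simultaneously over all $h>0$ and all $\alpha\ge0$. Asymptotically its expectation is at least $R^*$ and at most a constant times a power of $R^*$.

\paragraph{Contribution 3 (The kernel perceptron run to termination)}
For deterministic labels, this algorithm is consistent with no separation between the classes, no regularity of the boundary, and any choice of bandwidth. With a fixed bandwidth it has polynomial rates for smooth boundaries. Under noise, its limiting risk tends to zero with $R^*$.

\medskip
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:wide} and~\ref{sec:all} treat wide and arbitrary bandwidths. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Generalization bounds for kernel classifiers}

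Margin bounds scale with the norm of the classifier \citep{bartlett}. For smooth radial kernels, \citet{belkin} reduced this dependence to a power of the logarithm by approximating norm balls with finite-dimensional spaces. We also use finite-dimensional approximation, but we have no norm bound to start from.

The classical analysis of the perceptron needs a margin \citep{novikoff}. The compression bound of \citet{graepel} is stated in terms of sparsity, which is in turn guaranteed through the margin. \citet{freund} handle inseparable data by voting over the iterates of a single pass, a classifier that need not fit the sample. \citet{steinwart} proved consistency of the maximal margin classifier when the classes are a positive distance apart. To our knowledge, no earlier bound covers all nonnegative coefficient vectors.

\subsection{Overfitting and sign constraints}

\citet{nagarajan} give examples in which uniform convergence cannot explain generalization. \citet{koehler} recover it for low-norm interpolators in linear regression with Gaussian features. In fixed dimension, least-squares interpolation is inconsistent for the Laplace kernel \citep{rakhlin}. For the Gaussian kernel it is predicted, under a universality ansatz, to overfit catastrophically \citep{mallinar,medvedev}. Risk bounds that vanish with the noise level are known for univariate ReLU networks \citep{kornowski} and for minimum description length interpolation \citep{manoj}. The latter work also charges complexity to the noisy labels. Both results use optimality properties of the selected interpolant, and ours use none.

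Positivity is known to act as a regularizer in sparse recovery \citep{donoho,slawski}, in super-resolution \citep{schiebinger}, and in mixture estimation \citep{polyanskiy}. From this literature we take the device of testing a signed measure against a nonnegative function that vanishes on its negative atoms. In one dimension our phenomenon is Descartes' rule of signs for exponential sums. Known multivariate versions of that rule count connected components under conditions on the exponents \citep{feliu}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting and notation}

Let $(X_i,Y_i)_{i\le n}$, $n\ge2$, be independent samples from a distribution $P$ on $\X\times\{-1,1\}$, where $\X=[-1,1]^d$. Let $P_n$ be their empirical distribution. Put
\[
R(f)=P\big(Yf(X)\le0\big),\qquad R_n(f)=P_n\big(Yf(X)\le0\big),\qquad R^*=\inf_{f\text{ measurable}}R(f).
\]

\begin{assumption}[Bounded density]\label{ass}
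The law $\mu$ of $X$ has a Lebesgue density bounded by $\bar p$.
\end{assumption}

This assumption is in force throughout, and nothing is assumed about $Y$ given $X$. Any compact support can be rescaled into $\X$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(d,\bar p)$ and may change from line to line. We write $|x|$ for the Euclidean norm and $\B$ for the closed unit ball of $\R^d$. For a polynomial $p$, we write $|p|_1$ and $|p|_2$ for the $\ell_1$ and $\ell_2$ norms of its coefficients.

\subsection{Sign-consistent expansions}

\begin{definition}
Let $K_h(x,x')=\exp(-|x-x'|^2/(2h^2))$. The sign-consistent expansions of bandwidth $h$ form the random cone
\[
\F_h=\Big\{\sum_{i=1}^n\alpha_iY_iK_h(\cdot,X_i):\ \alpha\in[0,\infty)^n,\ \alpha\neq0\Big\}.
\]
\end{definition}

The following methods, used without an intercept, return elements of $\F_h\cup\{0\}$.
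\begin{enumerate}
\item \emph{Kernel perceptron.} Here $\alpha_i$ counts the updates on the $i$th example. The Gram matrix is almost surely invertible, so cycling through the sample terminates with $R_n(f)=0$ \citep{novikoff}.
\item \emph{Gradient methods.} Consider gradient descent or stochastic gradient descent in the reproducing kernel Hilbert space, started at zero, for a nonincreasing loss of $Yf(X)$. Each step adds nonnegative multiples of the functions $Y_iK_h(\cdot,X_i)$. The step sizes and stopping time are arbitrary.
\item \emph{Penalized estimators.} For a convex nonincreasing loss with a squared norm penalty, stationarity gives $\alpha\ge0$. This includes support vector machines and kernel logistic regression.
\end{enumerate}

\section{Margin-free bounds for wide kernels}\label{sec:wide}

\subsection{Warm-up: two obstructions}

A bound over $\F_h$ must depend on the noise, and it must use the signs of the coefficients.

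\begin{proposition}\label{prop:warm}
\begin{enumerate}
\item Almost surely, $\sup_{f\in\F_h}\{R(f)-R_n(f)\}\ge R^*$ for every $h>0$.
\item Let $d=1$, let $\mu$ be uniform, and let $Y=1$. If the coefficients may have either sign, then for every $h>0$ we have $\liminf_n\E\sup\{R(f):R_n(f)=0\}\ge1/2$.
\end{enumerate}
\end{proposition}

\subsection{An oracle inequality}

Define
\[
a_n=\inf_{k\ge1}\ \inf_{\deg g\le k}\Big\{R(g)+\frac{k^d}n\Big\}+\frac{\log n}n,
\qquad
\Delta_n(h)=\min\Big\{1,\ a_n+\frac1{nh^{2d}}\Big\},
\]
where $g$ ranges over polynomials. If $g^*$ is a $\{-1,1\}$-valued Bayes rule, then $R(g)\le R^*+\|g-g^*\|_{L^1(\mu)}$. Polynomials are dense in $L^1(\mu)$, so $a_n\to R^*$.

\begin{theorem}[Wide kernels]\label{thm:wide}
With probability at least $1-C/n$, for all $h>0$ and all $f\in\F_h$,
\[
R(f)\le2R_n(f)+C\,\Delta_n(h)\log^{2d+1}\frac e{\Delta_n(h)}.
\]
\end{theorem}

\begin{corollary}\label{cor:wide}
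Let $\hat f_n\in\F_h$ have zero training error, where $h\ge h_n$ may depend on the data. For example, $\hat f_n$ may be the kernel perceptron run to termination.
\begin{enumerate}
\item If $nh_n^{2d}\to\infty$, then $\limsup_n\E R(\hat f_n)\le CR^*\log^{2d+1}(e/R^*)$, read as $0$ when $R^*=0$.
\item Suppose that $Y=\operatorname{sign}u(X)$, where $u$ is H\"older smooth of order $\beta>0$ on $\X$ and $\mu(|u|\le t)=O(t)$. If $h_n\ge n^{-1/(2\beta+2d)}$, then $\E R(\hat f_n)=O(n^{-\beta/(\beta+d)}\log^{2d+1}n)$.
\end{enumerate}
\end{corollary}

A single fixed bandwidth gives the second conclusion for every $\beta$, with no tuning. We do not claim that this exponent is minimax.

\subsection{Discussion}

Up to a positive factor, $f$ is the Laplace transform of a signed measure whose signs are the labels. It can oscillate rapidly only if the low-order moments of that measure nearly cancel. Suppose that a polynomial of low degree separates the labels. Integrating it against the measure gives a sum of positive terms, which rules out such cancellation. We construct a separating polynomial of degree about $m^{1/d}$ when $m$ labels are exceptional, and we control its coefficients. It follows that every $f\in\F_h$ agrees, outside a small set, with a polynomial threshold function that has roughly $m+h^{-2d}$ parameters.

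Table~\ref{tab} compares this with earlier bounds. Their complexity terms depend on the fitted classifier, whereas ours depend only on the distribution and, in Theorem~\ref{thm:wide}, on the bandwidth. In exchange, we need Assumption~\ref{ass} and our constants depend on $d$.

\begin{table}[h]
\centering
\caption{Complexity terms for Gaussian kernel classifiers, omitting constants and some logarithms. Here $\|f\|$ is the Hilbert space norm after scaling to unit margin.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Result & Complexity term & Restriction on the classifier\\
\hline
\citet{bartlett} & $\|f\|/\sqrt n$ & small norm\\
\citet{belkin} & $\log^{d/2}(n\|f\|)/\sqrt n$ & small log-norm, fixed $h$\\
\citet{graepel} & $\#\{i:\alpha_i\ne0\}/n$ & sparse perceptron output\\
Theorem~\ref{thm:wide} & $a_n+1/(nh^{2d})$ & $\alpha\ge0$\\
Theorem~\ref{thm:all} & $(R^*)^c+o(1)$ & $\alpha\ge0$\\
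\hline
\end{tabular}
\end{table}

\section{Uniform convergence over all bandwidths}\label{sec:all}

\subsection{Main result}

Theorem~\ref{thm:wide} is vacuous for $h\le n^{-1/(2d)}$. The next result has no condition on the bandwidth. Let
\[
\mathrm{Gap}_n=\sup_{h>0}\ \sup_{f\in\F_h}|R(f)-R_n(f)|.
\]

\begin{theorem}[All bandwidths]\label{thm:all}
There is $c_d>0$, depending only on $d$, such that
\[
R^*\le\liminf_{n\to\infty}\E\,\mathrm{Gap}_n\le\limsup_{n\to\infty}\E\,\mathrm{Gap}_n\le C(R^*)^{c_d}.
\]
In particular, $\E\,\mathrm{Gap}_n\to0$ if and only if $R^*=0$.
\end{theorem}

The following consequence is immediate.

\begin{corollary}\label{cor:all}
Let $\hat f_n\in\bigcup_{h>0}\F_h$ satisfy $\E R_n(\hat f_n)\to0$. Then $\limsup_n\E R(\hat f_n)\le C(R^*)^{c_d}$. In particular, if $Y$ is a measurable function of $X$, the kernel perceptron run to termination is consistent for every rule of choosing the bandwidth and the order of the examples.
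\end{corollary}

\subsection{Discussion}

For a narrow kernel, $f(x)$ is determined by the training points near a location $T(x)$. The coefficients can move $T(x)$ far from $x$, and they can even send all test points to the few places where the sample is noisiest or most degenerate. So it does not suffice to apply Theorem~\ref{thm:wide} to typical neighborhoods.

However, $T$ is always the gradient of a convex function. If it maps a large set into a small one, that function must be nearly affine along long segments. On the resulting elongated regions, a single polynomial describes the sign of $f$. Rare bad neighborhoods require a higher degree, but they produce so few regions that their total complexity is small.

\section{Conclusion}

For Gaussian kernel expansions, agreement between the signs of the coefficients and the labels is enough for a uniform generalization bound. The bound remains informative when noisy labels are fitted exactly, and it holds over all bandwidths at once.

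The results have three limits. First, they are non-vacuous only when $R^*$ is below a threshold depending on $(d,\bar p)$. Second, square-loss solutions need not be sign-consistent. For these two reasons we do not explain the high-noise least-squares experiments of \citet{bmm}. Third, our exponent $c_d$ is only of order $d^{-3}$. We do not know whether the nearly linear dependence on $R^*$ in Corollary~\ref{cor:wide} extends to all bandwidths.

\appendix

\section{Proofs for Wide Kernels}

\subsection{Notation}

Fix $f\in\F_h$. For the indices with $\alpha_i>0$, set $\ell_i(x)=\log\alpha_i+(x\cdot X_i-|X_i|^2/2)/h^2$. For $x\in\R^d$ define
\[
\Phi(x)=\log\sum_ie^{\ell_i(x)},\qquad
\pi_x(i)=e^{\ell_i(x)-\Phi(x)},\qquad
T(x)=\sum_i\pi_x(i)X_i=h^2\nabla\Phi(x).
\]
Then $\Phi$ is convex, $T(x)\in\X$, and $f(x)$ is a positive multiple of $\sum_i\pi_x(i)Y_i$. Put
\begin{equation}\label{eq:breg}
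D_x(v)=\Phi(x+v)-\Phi(x)-v\cdot\nabla\Phi(x)=\log\sum_i\pi_x(i)e^{v\cdot(X_i-T(x))/h^2},
\end{equation}
and $\Lambda_x(v)=\Phi(x+v)+\Phi(x-v)-2\Phi(x)$. The function $\Lambda_x$ is convex and even, $\Lambda_x(0)=0$, and $0\le D_x\le\Lambda_x$. Hence
\[
S(x,L)=\{v:\Lambda_x(v)\le L\}
\]
is a closed symmetric convex set.

A cube $Q=\tau+[-s,s]^d$ is \emph{$L$-separable} if there is a polynomial $p$ with $\deg p\le L$, $|p|_1\le e^L$, and $Y_ip((X_i-\tau)/s)\ge1$ whenever $X_i\in Q$.

Sets $W_+,W_-$ \emph{certify} $f$ on $\Omega$ up to $\varepsilon$ if $W_\pm\subset\{\pm f>0\}$ and $\vol(\Omega\setminus(W_+\cup W_-))\le\varepsilon$. If $\Omega=\X$ and $\mathsf A_\pm=\{(x,y):x\in W_{\pm y}\}$, then
\begin{equation}\label{eq:sandwich}
\begin{gathered}
P(\mathsf A_-)\le R(f)\le1-P(\mathsf A_+)\le P(\mathsf A_-)+\bar p\varepsilon,\\
P_n(\mathsf A_-)\le R_n(f)\le1-P_n(\mathsf A_+).
\end{gathered}
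\end{equation}

The \emph{entropy} of a class of sets is the logarithm of its largest number of traces on $2n$ points. It is subadditive when we form unions or intersections of members of several classes. In particular, passing from $W_\pm$ to $\mathsf A_\pm$ at most doubles it. By Sauer's lemma, the sets $\{p>0\}$ with $\deg p\le k$ have at most
\begin{equation}\label{eq:sauer}
\big(e(1+m/D)\big)^D,\qquad D=(k+1)^d,
\end{equation}
traces on $m$ points.

We use two standard inequalities for a fixed class of entropy $H$ \citep[Section~3 and Theorem~5.1]{bbl}. The first is
\begin{equation}\label{eq:vc}
\E\sup_{\mathsf A}|P(\mathsf A)-P_n(\mathsf A)|\le C\sqrt{(H+1)/n}.
\end{equation}
The second is that, with probability at least $1-\delta$, every member of the class satisfies
\begin{equation}\label{eq:relvc}
P(\mathsf A)\le2P_n(\mathsf A)+4\big(H+\log(4/\delta)\big)/n.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:warm}}

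The output of the perceptron has $R_n(f)=0$ and $R(f)\ge R^*$. This proves the first part.

For the second, order the inputs, and take the expansion that equals $1$ at $X_{(1)}$ and $0$ at the other inputs. An exponential sum with $n$ terms has at most $n-1$ real zeros, counted with multiplicity. So this function changes sign exactly at $X_{(2)},\dots,X_{(n)}$. It is negative on alternate spacings, whose expected total mass tends to $1/2$. Now add $tK_h(\cdot,X_1)$ and let $t\downarrow0$. \qed

\subsection{Proofs of Theorem~\ref{thm:wide} and Corollary~\ref{cor:wide}}

The main step is the following approximation result. The lemmas it uses are proved in the next subsection.

\begin{proposition}\label{prop:global}
With probability at least $1-C/n$, the following holds for every $h$ with $\Delta:=\Delta_n(h)\le1/2$. Every $f\in\F_h$ is certified on $\X$ up to $C\Delta$ by sets $\X\cap\{p_\pm>0\}$, where $\deg p_\pm\le C(n\Delta)^{1/d}\log^2(e/\Delta)$.
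\end{proposition}

\begin{proof}
We may assume $a_n\le1/2$. Choose $k\ge1$ and $g$ with $\deg g\le k$, $R(g)+k^d/n\le a_n$ and $|g|_2=1$. By \eqref{eq:polysmall} below, $P(Yg(X)\le a_n^{Ck})\le Ca_n$. Since $na_n\ge\log n$, Chernoff's bound shows that, with probability at least $1-1/n$, at most $m=\min\{n,\lceil Cna_n\rceil\}$ observations fall in this event.

Let $Q=[-s,s]^d$ with $s=480d^{3/2}$. Apply Lemma~\ref{lem:sep} with $b=1$ to the polynomial $\xi\mapsto a_n^{-Ck}g(s\xi)$. As $k\le(na_n)^{1/d}$, with probability at least $1-C/n$ the cube $Q$ is $L'$-separable for
\[
L'=C(na_n)^{1/d}\log(e/a_n)\ge1.
\]
This event does not involve $h$ or $f$.

Put $L=\max\{L',40d/h^2\}$, so that $L\le C(n\Delta)^{1/d}\log(e/\Delta)$. Put $r=Lh^2/(40\sqrt d)$, so that $r\ge\sqrt d$ and $rs=12dLh^2$. Since $\Lambda_0(v)\le2\sqrt d\,|v|/h^2$, we have $20r\B\subset S(0,L)$. Apply Lemma~\ref{lem:local} with $x=0$, $E=r\B$, $t=\sqrt d/r$ and $\varepsilon=\Delta$.
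\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
The claim is trivial when $\Delta=\Delta_n(h)>1/2$. For each $k\ge1$, apply \eqref{eq:relvc} with $\delta=1/(nk^2)$ to the sets $\mathsf A_-$ built from polynomials of degree at most $k$. Use the resulting bound for $k=\lceil C(n\Delta)^{1/d}\log^2(e/\Delta)\rceil$. By \eqref{eq:sauer} and $n\Delta\ge\log n$,
\[
H+\log(4/\delta)\le Cn\Delta\log^{2d+1}(e/\Delta).
\]
Proposition~\ref{prop:global} and \eqref{eq:sandwich} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wide}]
The first part follows from $a_n\to R^*$. For the second, Jackson's theorem gives $g$ of degree at most $k$ with $\|u-g\|_\infty=O(k^{-\beta})$, and hence $R(g)=O(k^{-\beta})$. Taking $k=\lceil n^{1/(\beta+d)}\rceil$ gives $\Delta_n(h)=O(n^{-\beta/(\beta+d)})$ uniformly in $h\ge h_n$.
\end{proof}

\subsection{Supporting lemmas}

The first lemma is of a standard type; see \citet{nsv} for dimension-free versions. For an entire function $G$ on $\mathbb C^d$, write $\|G\|_t=\max_{z\in\mathbb C^d,|z|\le t}|G(z)|$.

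\begin{lemma}[Small values]\label{lem:small}
Let $G\not\equiv0$ be entire, with $\|G\|_{20}\le e^L\|G\|_1$ and $L\ge1$. Then for $0<\varepsilon\le1/2$,
\[
\vol\{x\in\B:|G(x)|\le\varepsilon^{CL}\|G\|_1\}\le\varepsilon\vol(\B).
\]
Moreover, if $\deg p\le k$, $k\ge1$ and $|p|_2=1$, then
\begin{equation}\label{eq:polysmall}
\vol\{x\in\X:|p(x)|\le\varepsilon^{Ck}\}\le\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
We use Cartan's estimate \citep[Lecture~11]{levin}. Suppose that $\varphi$ is holomorphic on $|w|\le2e\sigma$ and $|\varphi|\le e^{L'}|\varphi(0)|$ there. Then for $0<\eta\le1/2$ we have $|\varphi|\ge\eta^{CL'}|\varphi(0)|$ on $|w|\le\sigma$, outside discs whose radii sum to at most $\eta\sigma$.

Normalize $\|G\|_1=1$, and pick $z_0=a+\mathrm ib$ with $|z_0|\le1$ and $|G(z_0)|=1$. Apply the estimate to $w\mapsto G(z_0+wb)$ with $\sigma=2$ and $\eta=1/4$. The discs cannot cover the segment $-\mathrm i+[-1,1]$. This gives a real point $x_0$ with $|x_0|\le2$ and $|G(x_0)|\ge e^{-CL}$.

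Next apply it to $w\mapsto G(x_0+wv)$ with $\sigma=3$, for each real unit vector $v$. This is allowed because $2+6e<20$. In polar coordinates around $x_0$ we obtain $\vol\{x\in\B:|G(x)|\le\eta^{CL}\}\le C\eta$. Take $\eta=c\varepsilon$ and enlarge the constant in the exponent.

For \eqref{eq:polysmall}, use $G(z)=p(\sqrt d\,z)$. Then $\|G\|_{20}\le20^k\|G\|_1$, and $\|G\|_1\ge1$ by Parseval's identity on the torus.
\end{proof}

\begin{lemma}[Separation with exceptions]\label{lem:sep}
Fix $b\ge1$ and a cube $Q=\tau+[-s,s]^d$. Put $\xi_i=(X_i-\tau)/s$ and $\bar n=\lceil e^2n\bar p(2s)^d\rceil$. With probability at least $1-C_b\bar n^{-b}$, the cube is \emph{regular}, meaning that both of the following hold.
\begin{enumerate}
\item It contains at most $\bar n$ sample points.
\item Let $1\le m\le\bar n$ and $\lambda\ge0$. Let $g$ be any polynomial with $\deg g\le\lambda$ and $|g|_1\le e^\lambda$. If $Y_ig(\xi_i)\ge1$ for all but at most $m$ of the points in $Q$, then $Q$ is $L$-separable with $L=\lambda+C_bm^{1/d}\log(e\bar n/m)$.
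\end{enumerate}
Here $C_b$ depends only on $b$ and $d$.
\end{lemma}

\begin{proof}
\emph{The good event.} Let $\nu=n\bar p(2s)^d$. The first property fails with probability at most $\nu^{\bar n}/\bar n!\le e^{-\bar n}$.

For $1\le u\le\bar n$, let $k_u$ be the least $k\ge1$ with $\binom{k+d}d>u$. Then $k_u\le Cu^{1/d}$. For each index set $U$ of size $u$, choose a polynomial $p_U$ with $\deg p_U\le k_u$ and $|p_U|_2=1$ that vanishes at $(\xi_i)_{i\in U}$. Choose it measurably as a function of those points only. Put $\varepsilon_u=(u/(e\bar n))^{b+3}$ and $\theta_u=\varepsilon_u^{Ck_u}$, with $C$ from \eqref{eq:polysmall}.

Consider the event that there are disjoint index sets $U,V$ of size $u$, with all their points in $Q$, such that $|p_U(\xi_i)|\le\theta_u$ for every $i\in V$. By \eqref{eq:polysmall} and independence, its probability is at most
\[
\Big(\frac{\nu^u}{u!}\Big)^2\varepsilon_u^u\le\Big(\frac u{e\bar n}\Big)^{(b+1)u}\le\bar n^{-b-1}.
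\]
From now on assume the first property, and that none of these $\bar n$ events occurs. All indices below refer to points of $Q$.

\emph{Vanishing on half of a set.} Let $J$ be an index set with $|J|\ge2$, let $j\notin J$, and put $u=\lfloor|J|/2\rfloor$. Let $v_i$ be the vector of monomials of degree at most $k_u$ evaluated at $\xi_i$. Choose $J'\subset J$ of size $u+1$ to maximize the volume of the parallelepiped spanned by $(v_i)_{i\in J'}$. Almost surely this volume is positive.

Fix $i\in J'$ and put $U=J'\setminus\{i\}$. Since $|J\setminus U|\ge u$, some $l\in J\setminus U$ has $|p_U(\xi_l)|>\theta_u$. So $v_l$ is at distance more than $\theta_u$ from the span of $(v_{i'})_{i'\in U}$. By maximality the same is true of $v_i$. Hence there are polynomials $(e_i)_{i\in J'}$ of degree at most $k_u$, with $|e_i|_2\le1/\theta_u$ and $e_i(\xi_{i'})=\mathbf 1\{i=i'\}$ for $i'\in J'$.

The $u+2$ polynomials $e_i$ and $1-\sum_ie_i$ sum to one, and each vanishes at $u$ or more points of $J$. One of them has absolute value at least $1/(u+2)$ at $\xi_j$. Rescale it to equal $1$ there. The result $q$ satisfies
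\[
\max\{\deg q,\ \log|q|_1\}\le C_bu^{1/d}\log(e\bar n/u).
\]
When $|J|=1$, the polynomial $p_J/p_J(\xi_j)$ vanishes on $J$ and satisfies this bound with $u=1$.

\emph{Vanishing on the whole set.} Let $|J|\le m$. Repeat the previous step on the remaining points of $J$ and multiply the factors. Each step leaves at most two thirds of the points, and $|\cdot|_1$ is submultiplicative. Also, for $u\le m$,
\[
u^{1/d}\log(e\bar n/u)\le C(u/m)^{1/(2d)}m^{1/d}\log(e\bar n/m).
\]
Summing a geometric series, we obtain a polynomial that equals $1$ at $\xi_j$ and vanishes on $J$. Its degree is at most $\Gamma$ and its $\ell_1$ norm is at most $e^\Gamma$, where $\Gamma=C_bm^{1/d}\log(e\bar n/m)$.

\emph{The separator.} Let $J$ be the set of exceptions for $g$. For each $j$, let $q_j$ be such a polynomial for the set $J\setminus\{j\}$. Define
\[
p=\sum_{i\in J}Y_iq_i+(1+\bar ne^\Gamma)\,g\sum_{j\notin J}q_j^2.
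\]
For $i\in J$ we have $p(\xi_i)=Y_i$. For $j\notin J$ we have $Y_jp(\xi_j)\ge(1+\bar ne^\Gamma)-\bar ne^\Gamma=1$. Since $\log\bar n\le C\Gamma$, both $\deg p$ and $\log|p|_1$ are at most $\lambda+C\Gamma$.
\end{proof}

The next lemma is deterministic. It is the step in which the signs of the coefficients rule out cancellation.

\begin{lemma}[A local rule of signs]\label{lem:local}
Let $L\ge1$, and let $E$ be an ellipsoid centered at $0$ with $r\B\subset E$ and $20E\subset S(x,L)$. Suppose that $\tau+[-s,s]^d$ is $L$-separable, that $|T(x)-\tau|_\infty\le s/2$, and that $rs\ge12dLh^2$. Let $0<t\le1$ and $0<\varepsilon\le1/2$. Then $f$ is certified on $x+tE$ up to $\varepsilon\vol(tE)$ by sets $(x+tE)\cap\{p_\pm>0\}$ with $\deg p_\pm\le CL\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Put $\xi_i=(X_i-T(x))/s$ and $\zeta=rs/h^2\ge12dL$. By \eqref{eq:breg}, applied to the $2d$ signed coordinate vectors of length $r$,
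\[
\sum_i\pi_x(i)e^{\zeta|\xi_i|_\infty}\le2de^L.
\]
Recentering the separating polynomial gives $p$ with $\deg p\le L$ and $|p|_1\le e^{2L}$, such that $Y_ip(\xi_i)\ge1$ whenever $|\xi_i|_\infty\le1/2$. For $|\xi|_\infty>1/2$,
\[
1+|p(\xi)|\le2e^{2L+L|\xi|_\infty}\le2e^{2L-(\zeta-L)/2}e^{\zeta|\xi|_\infty}.
\]
Therefore
\begin{equation}\label{eq:nocancel}
\sum_i\pi_x(i)Y_ip(\xi_i)\ge1-4de^{3L-(\zeta-L)/2}\ge\tfrac12.
\end{equation}

Let $F(w)=\sum_i\pi_x(i)Y_ie^{w\cdot\xi_i}$. The left side of \eqref{eq:nocancel} equals $p(\partial)F(0)$. The polydisc of radius $L$ lies in the ball of radius $\zeta$. So for every multi-index $\beta$ of order $|\beta|\le L$, Cauchy's estimate gives
\[
|\partial^\beta F(0)|\le\beta!\,L^{-|\beta|}\|F\|_\zeta\le\|F\|_\zeta.
\]
Hence $\|F\|_\zeta\ge e^{-2L}/2$.

Write $E=\Theta\B$ for a real matrix $\Theta$, and put $G(z)=F(s\Theta z/h^2)$. For real $z$, the value $G(z)$ has the sign of $f(x+\Theta z)$. Since $\Theta^{-1}$ has operator norm at most $1/r$, we have $\|G\|_1\ge\|F\|_\zeta$. For $|z|\le20$, \eqref{eq:breg} gives $|G(z)|\le\exp D_x(\Theta\operatorname{Re}z)\le e^L$. Thus $\|G\|_{20}\le e^{4L}\|G\|_1$.

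By Hadamard's three circles theorem, $\log\|G\|_t$ is convex in $\log t$. So $\tilde G(z)=G(tz)/\|G\|_t$ satisfies $\|\tilde G\|_1=1$ and $\|\tilde G\|_{20}\le e^{4L}$. By Lemma~\ref{lem:small}, $|\tilde G|>\theta:=\varepsilon^{CL}$ outside a fraction $\varepsilon$ of $\B$. The Taylor polynomial $q$ of $\tilde G$ of degree $k$ has error at most $e^{4L}20^{-k}$ on $\B$. This is at most $\theta/3$ for some $k\le CL\log(1/\varepsilon)$. Take $p_\pm=\pm q-\theta/2$, written in the original coordinates.
\end{proof}

\section{Proofs for All Bandwidths}

\subsection{Proof of Theorem~\ref{thm:all}}

The lower bound is Proposition~\ref{prop:warm}. The upper bound uses Lemmas~\ref{lem:convex} and~\ref{lem:cover}, which are proved in the next subsection. Put
\[
N=n^{1/d},\qquad\kappa=13d+2,\qquad\gamma=\kappa d+3,\qquad A=(3\gamma+14)d,\qquad A'=A+13d+1.
\]
Let $M$ be a power of two that exceeds a sufficiently large constant depending on $(d,\bar p)$. We prove that
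\begin{equation}\label{eq:goal}
R^*<M^{-A'}\quad\Longrightarrow\quad\limsup_n\E\,\mathrm{Gap}_n\le C/M.
\end{equation}
This gives the theorem with $c_d=1/A'$. Indeed, if $R^*=0$ we let $M\to\infty$, and otherwise we take the largest admissible $M$. If there is none, then $R^*\ge c$ and the bound is trivial.

By \eqref{eq:sandwich} and \eqref{eq:vc}, it suffices to construct, for large $n$, a nonrandom class of sets with entropy at most $Cn/M^2$ and the following property. With probability at least $1-C/M-o(1)$, every $f\in\bigcup_h\F_h$ is certified on $\X$ up to $C/M$ by two members of the class.

If $h^2N\ge M^3$, then $\Delta_n(h)\le2M^{-3}$ for large $n$, and Proposition~\ref{prop:global} supplies such a class. So assume $h^2N<M^3$. Let $\omega$ be the least power of two with $\omega\ge\max\{hN,M^5\}$. We call $h$ \emph{narrow} if $\omega=M^5$ and \emph{intermediate} otherwise. Always $h\le\omega/N$, and in the intermediate case $h>\omega/(2N)$. There are $O(\log n)$ values of $\omega$, so we may construct one class for each value.

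\paragraph{Step 1: good and bad cubes.}
For $s>0$ and $a\in\X$, let $Q_s(a)=\tau+[-s,s]^d$, where $\tau$ is the point of $s\mathbb Z^d$ nearest to $a$, with ties broken in a fixed way. Then $|a-\tau|_\infty\le s/2$. There are at most $C\max\{1,s^{-d}\}$ such cubes of scale $s$, and each point lies in at most $3^d$ of them. For $j\ge0$ put
\[
M_j=2^jM,\qquad s_j=\omega^2M_j^3/N.
\]

For $j\ge1$, a cube of scale $s_j$ is \emph{good} if it is regular in the sense of Lemma~\ref{lem:sep} with $b=A+1$. Note that $(Ns)^d\le\bar n\le C(Ns)^d$ when $Ns\ge1$. So a good cube contains at most $n_j:=C(Ns_j)^d$ points. Taking $g=0$ and $m=\bar n$ in that lemma shows that it is $L_j$-separable, where
\[
L_j=C_*Ns_j\quad(j\ge1)
\]
and $C_*\ge1$ is a constant.

For $j=0$, put $L_0=\omega^2/M^8$. In the intermediate case, a cube of scale $s_0$ is good if it is $L_0$-separable. In the narrow case, it is good if all its sample points have the same label. Cubes that are not good are \emph{bad}.

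We claim that with probability at least $1-C/M-o(1)$, for all $\omega$ and all $j\ge0$,
\begin{equation}\label{eq:fewbad}
s_j^d\cdot\#\{\text{bad cubes of scale }s_j\}\le M_j^{-A}.
\end{equation}
By Lemma~\ref{lem:sep} and Markov's inequality, $s^d$ times the number of irregular cubes of scale $s$ exceeds $(Ns)^{-A}$ with probability at most $C/(Ns)$. For $s>1$ we use a union bound over the boundedly many cubes instead. Summing over the powers of two $Ns\ge M$ gives total probability at most $C/M$. Since $(Ns_j)^{-A}\le M_j^{-A}/3$, this proves the claim for $j\ge1$ and accounts for the irregular cubes when $j=0$.

For $j=0$, fix a polynomial $g$ with $P(Yg(X)<1)<M^{-A'}$. It exists because $R^*<M^{-A'}$. Call an observation exceptional if $Y_ig(X_i)<1$. With probability $1-o(1)$ there are at most $nM^{-A'}$ of them. Put $m_0=(L_0/M)^d$ in the intermediate case and $m_0=0$ in the narrow case. In both cases $ns_0^d/(m_0+1)\le M^{13d}$. So the cubes with more than $m_0$ exceptional points contribute at most $3^dM^{13d-A'}\le M^{-A}/3$ to \eqref{eq:fewbad}. In the intermediate case we also have
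\[
C_bm_0^{1/d}\log(e\bar n/m_0)\le C(L_0/M)\log M\le L_0/2.
\]
It remains to consider regular cubes with at most $m_0$ exceptional points.
\begin{itemize}
\item Suppose $Ns_0\le\log n$, which includes the narrow case for large $n$. The zero set of $g$ is closed and null, so the cubes that meet it contribute $o(1)$, uniformly in $\omega$. On every other cube $g$ has constant sign. In the narrow case the labels in the cube then agree. In the intermediate case, Lemma~\ref{lem:sep} applied to the constant $1$ or $-1$ shows that the cube is good.
\item Suppose $Ns_0>\log n$. We have $s_0\le4M^6$, so the degree and coefficients of $\xi\mapsto g(\tau+s_0\xi)$ are bounded independently of $n$. On the other hand, $L_0=Ns_0/M^{11}\to\infty$. By Lemma~\ref{lem:sep}, the cube is good for large $n$.
\end{itemize}
This proves \eqref{eq:fewbad}. The rest of the argument is deterministic on that event.

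\paragraph{Step 2: decomposition of the domain.}
Fix $f\in\F_h$. Let $\Omega_j$ be the set of $x\in\X$ for which $j$ is the first index such that $Q_{s_j}(T(x))$ is good. For $j\ge1$ put $\rho_j=M_j^\gamma s_j$. If $\Omega_j\neq\emptyset$, then there is a bad cube of scale $s_{j-1}$. So $s_{j-1}^d\le M_{j-1}^{-A}$, which implies $\rho_j\le1$. There are no bad cubes once $s_j\ge1$. Hence $\X$ is the union of $\Omega_0$ and the finitely many $\Omega_j$ with $\rho_j\le1$.

We will certify $f$ on each of these sets up to $C/M_j$. The certifying sets will come from a class that does not depend on $f$ or on the sample and has entropy at most $n/M_j^2$. Taking unions over $j$ then proves \eqref{eq:goal}.

We use the notion of a tame point from Lemma~\ref{lem:convex}. Put $\sigma_j=s_j/(4M_j)$, and note that $\sigma_j\ge h$. By that lemma, all $x\in\X$ outside a set of volume $C/M_j$ are $(\sigma_j,M_j)$-tame, and for such $x$,
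\begin{equation}\label{eq:mass}
\pi_y\{i:X_i\in Q_{s_j}(T(x))\}>\tfrac12\qquad\text{whenever }|y-x|\le\sigma_j.
\end{equation}

\paragraph{Step 3: the set $\Omega_0$.}
In the narrow case, partition space into a fixed grid of cells of diameter $\sigma_0$. By \eqref{eq:mass}, $f$ has a constant nonzero sign on each cell that contains a tame point of $\Omega_0$. So unions of cells certify $f$ on $\Omega_0$ up to $C/M$. Their entropy is at most $C\sigma_0^{-d}\le n/M^2$.

In the intermediate case, put $r_0=\omega^2/(2NM^5)$. Then
\[
r_0\le1,\qquad r_0\le h\sqrt{L_0}/M,\qquad r_0s_0\ge\tfrac12M^6L_0h^2.
\]
By Lemma~\ref{lem:convex}(1), $r_0\B\subset S(x,L_0)$ outside a set of volume $C/M^2$. Apply Lemma~\ref{lem:cover} to the rest of $\Omega_0$, with $r=\rho=r_0$, $V=\vol(r_0\B)$ and $\varepsilon=1/M$. Since $L_0/r_0=2N/M^3$, the entropy is at most $CnM^{-3d}\log^{d+1}M\le n/M^2$.

\paragraph{Step 4: the sets $S(x,L_j)$ are large on $\Omega_j$ for $j\ge1$.}
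We claim that for all $x\in\Omega_j$ outside a set of volume $C/M_j$,
\begin{equation}\label{eq:large}
S(x,L_j)\text{ contains the ball }s_jM_j^{-\kappa}\B\text{ and a vector of length }\rho_j.
\end{equation}

\emph{Intermediate case.} Here $L_jh^2\ge s_j^2/(4M_j^3)$, so the statement about the ball follows from Lemma~\ref{lem:convex}(1).

For the long vector put $\sigma=(d+2)\rho_j$. Let $O$ be the closed $M_j\sigma$-neighborhood of the bad cubes of scale $s_{j-1}$. By \eqref{eq:fewbad},
\[
\vol(O)\le CM_j^{(\gamma+1)d-A}.
\]
Discard the points that are not $(\sigma,M_j)$-tame, which have volume at most $C/M_j$. For the remaining $x\in\Omega_j$, Lemma~\ref{lem:convex}(2) gives $T(x+\sigma\B)\subset O$.

If the points $X_i$ with $\alpha_i>0$ lie in a hyperplane, then the range of $T$ is null. Otherwise $\Phi$ is strictly convex and $T$ is injective. In either case, Fubini's theorem gives
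\[
\int_{\R^d}\vol\big(T(x+\sigma\B)\cap O\big)\,dx\le C\sigma^d\vol(O).
\]
By Markov's inequality, $\vol T(x+\sigma\B)\le(cs_jM_j^{-\gamma-3})^d$ outside a further set of volume $CM_j^{(3\gamma+4)d-A}\le C/M_j$. If $c$ is small enough, Lemma~\ref{lem:convex}(3) then gives $v$ with $|v|=\rho_j$ and $\Lambda_x(v)\le s_j^2/(4M_j^3h^2)\le L_j$.

\emph{Narrow case.} Here $Ns_j\le M_j^{13}$, so $n_j\le CM_j^{13d}$. Also $2\log(2n_j)\le L_j$. In this case, tame means $(\sigma_j,M_j)$-tame.

For the ball, use a grid of cells of diameter $\sigma_j/2$. Consider a cell that contains a tame point $x\in\Omega_j$. Let $\Psi$ be the maximum of the at most $n_j$ affine functions $\ell_i$ with $X_i\in Q_{s_j}(T(x))$. By \eqref{eq:mass},
\[
\Psi\le\Phi\le\Psi+\log(2n_j)\qquad\text{on }x+\sigma_j\B.
\]
On any line, $\Psi$ has at most $n_j$ breakpoints. Put $t=\sqrt d\,s_jM_j^{-\kappa}\le\sigma_j/2$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. For all points $y$ of the cell except a fraction $Ctn_j/\sigma_j\le C/M_j$, the function $\Psi$ is affine on each segment $[y-t\mathbf e_l,y+t\mathbf e_l]$. For these points $\Lambda_y(\pm t\mathbf e_l)\le2\log(2n_j)\le L_j$. By convexity, $S(y,L_j)$ contains the required ball.

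For the long vector, let $I$ be the set of indices $i$ with $\alpha_i>0$ and $X_i\in Q_{s_j}(T(x))$ for some $x\in\Omega_j$. Each of these cubes is good and meets a bad cube of scale $s_{j-1}$. So \eqref{eq:fewbad} gives $|I|\le CnM_j^{-A}$. For $i\in I$ define
\[
Z_i=\Big\{y\in\X:\ \ell_i(y)=\max_{i'\in I}\ell_{i'}(y),\ \ \Phi(y)-\ell_i(y)\le\log(2n_j)\Big\}.
\]
These sets are compact and convex. Their pairwise intersections are null, because the $X_i$ are distinct. By \eqref{eq:mass}, they cover the tame points of $\Omega_j$. Those of diameter at most $M_j\rho_j$ have total volume at most
\[
C|I|(M_j\rho_j)^d\le CM_j^{(\gamma+14)d-A}\le C/M_j.
\]
For any other $Z_i$, let $[a,a']$ be a diameter, and put $\theta=2\rho_j/|a-a'|\le2/M_j$ and $v=\theta(a-a')/2$. Every point $y$ of $(1-\theta)Z_i+\theta(a+a')/2$ satisfies $y\pm v\in Z_i$. Since $\Phi\ge\ell_i$, this gives $\Lambda_y(v)\le2\log(2n_j)\le L_j$. These points fill all but a fraction $2d/M_j$ of $Z_i$, and $|v|=\rho_j$. This proves \eqref{eq:large}.

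\paragraph{Step 5: the sets $\Omega_j$ for $j\ge1$.}
Put $r_j=h\sqrt{L_j}/M_j$. By Lemma~\ref{lem:convex}(1), $r_j\B\subset S(x,L_j)$ outside a set of volume $C/M_j^2$. Since $h\le\omega/N$ and $M$ is large,
\[
r_j\le s_j\le\rho_j,\qquad
\frac{r_js_j}{L_jh^2}=\frac{s_j}{h\sqrt{L_j}\,M_j}\ge\sqrt{M_j/C_*}\ge240d^{3/2}.
\]
Where \eqref{eq:large} holds, convexity gives
\[
\vol\big(S(x,L_j)\cap\rho_j\B\big)\ge c\rho_j(s_jM_j^{-\kappa})^{d-1}\ge cs_j^dM_j^3=:V.
\]
Apply Lemma~\ref{lem:cover} with $\varepsilon=1/M_j$ to the points of $\Omega_j$ that have not been discarded. It certifies $f$ on $\Omega_j$ up to $C/M_j$. Since $L_j/s_j=C_*N$, the entropy is at most $CnM_j^{-3}\log^{d+1}M_j\le n/M_j^2$. The class does not depend on $r_j$, so it depends on $h$ only through $\omega$. This is what Step~2 required. \qed

\subsection{Supporting lemmas}

The third part of the next lemma is a form of Alexandrov's maximum principle.

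\begin{lemma}[Curvature of $\Phi$]\label{lem:convex}
Call $x$ \emph{$(\sigma,M)$-tame} if $\Lambda_x\le M\sigma^2/h^2$ on $2\sigma\B$.
\begin{enumerate}
\item For all $r,L>0$, we have $\vol\{x\in\X:r\B\not\subset S(x,L)\}\le Cr^2/(Lh^2)$. In particular, the points of $\X$ that are not $(\sigma,M)$-tame have volume at most $C/M$.
\item If $x$ is $(\sigma,M)$-tame and $|y-x|\le\sigma$, then $|T(y)-T(x)|\le M\sigma$ and
\[
\pi_y\{i:|X_i-T(x)|_\infty>2M\sigma\}\le2d\,e^{-M\sigma^2/h^2}.
\]
\item For every $x$ and $\sigma>0$, there is $v$ with $|v|=\sigma/(d+2)$ and
\[
\Lambda_x(v)\le C\sigma h^{-2}\big(\vol T(x+\sigma\B)\big)^{1/d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $t=\sqrt d\,r$. The ball $r\B$ lies in the convex hull of the points $\pm t\mathbf e_l$, so $\max_{r\B}\Lambda_x\le\sum_l\Lambda_x(t\mathbf e_l)$. The integral of $x\mapsto\Lambda_x(t\mathbf e_l)$ along a line parallel to $\mathbf e_l$ equals $t^2$ times the total increase of $\partial_l\Phi$ on that line. This increase is at most $2/h^2$. Apply Fubini's theorem and Markov's inequality.

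(2) The convex function $D_x$ takes values in $[0,M\sigma^2/h^2]$ on $2\sigma\B$. So its gradient has norm at most $M\sigma/h^2$ on $\sigma\B$, which is the first claim. For $|v|\le\sigma$,
\[
\sum_i\pi_y(i)e^{v\cdot(X_i-T(x))/h^2}=e^{D_x(y-x+v)-D_x(y-x)}\le e^{M\sigma^2/h^2}.
\]
Take $v=\pm\sigma\mathbf e_l$ and apply Markov's inequality.

(3) Minimize $\sum_l\lambda_l\Phi(z_l)$ over all ways of writing $x$ as a convex combination $\sum_l\lambda_lz_l$ of points on the sphere $|z-x|=\sigma$. Write the minimum as $\Phi(x)+\theta$, where $\theta\ge0$. By Carath\'eodory's theorem it is attained with at most $d+2$ points, so we may assume $\lambda_1\ge t:=1/(d+2)$. Put $v=t(z_1-x)$. Both
\[
x\pm v=(1\mp t)\sum_l\lambda_lz_l\pm tz_1
\]
are convex combinations of the $z_l$. Adding the two convexity inequalities gives $\Lambda_x(v)\le2\theta$.

The convex envelope of the values of $\Phi$ on the sphere has a supporting affine function $\ell$ at $x$. Thus $\ell\le\Phi$ on the sphere and $\ell(x)=\Phi(x)+\theta$. For $|w|<\theta/\sigma$, the function $z\mapsto\Phi(z)-\ell(z)-w\cdot(z-x)$ equals $-\theta$ at $x$ and exceeds $-\theta$ on the sphere. It therefore has an interior critical point. Hence $\nabla\Phi(x+\sigma\B)$ contains an open ball of radius $\theta/\sigma$. Since $T=h^2\nabla\Phi$, this bounds $\theta$ as required.
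\end{proof}

The last lemma adapts the covering argument for Macbeath regions \citep{elr}.

\begin{lemma}[Covering]\label{lem:cover}
Let $L\ge1$, $0<\rho\le1$, $0<V\le\vol(\rho\B)$ and $0<\varepsilon\le1/2$. There is a class of subsets of $\X$, depending only on these four numbers, whose entropy is at most
\[
CV^{-1}L^d\log^d(1/\varepsilon)\,\log(e+n\rho^d/L^d),
\]
with the following property. Let $\Omega\subset\X$ and $rs\ge240d^{3/2}Lh^2$. Suppose that for each $x\in\Omega$, the cube $Q_s(T(x))$ is $L$-separable, and the set $\tilde S(x)=S(x,L)\cap\rho\B$ contains $r\B$ and has volume at least $V$. Then two members of the class certify $f$ on $\Omega$ up to $C\varepsilon$.
\end{lemma}

\begin{proof}
Abbreviate $S(x)=S(x,L)$. We first show that
\begin{equation}\label{eq:engulf}
z-x\in\tfrac12S(x)\quad\Longrightarrow\quad\tfrac14S(x)\subset S(z)\subset3S(x).
\end{equation}
If $v\in S(x)$, then $z-x\pm v/2\in S(x)$. Since $0\le D_x\le L$ on that set, $\Lambda_z(v/2)\le2L$, and so $\Lambda_z(v/4)\le L$. Conversely, let $v\in S(z)$. The point $x\pm v/2$ is the midpoint of $z\pm v$ and $2x-z$. Convexity gives $\Lambda_x(v/2)\le\frac12\Lambda_z(v)+\Lambda_x(z-x)\le3L/2$, and so $\Lambda_x(v/3)\le L$. This proves \eqref{eq:engulf}.

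Put $\delta=1/(260\sqrt d)$. Choose a maximal family of points $x_l\in\Omega$ such that the sets $x_l+\delta\tilde S(x_l)$ are disjoint. These sets lie in $[-2,2]^d$, so the family is finite and $\sum_l\vol\tilde S(x_l)\le C$. For any $y\in\Omega$, the set $y+\delta\tilde S(y)$ meets some $x_l+\delta\tilde S(x_l)$. Applying \eqref{eq:engulf} twice at a common point gives $\tilde S(y)\subset12\tilde S(x_l)$. Hence $y\in x_l+13\delta\tilde S(x_l)$.

By John's theorem there is a centered ellipsoid $E_l$ with $20E_l\subset\tilde S(x_l)\subset20\sqrt d\,E_l$. The sets $x_l+E_l$ then cover $\Omega$, and each $E_l$ contains the centered ball of radius $r/(20\sqrt d)$. Apply Lemma~\ref{lem:local} with $t=1$ to each of them, and take the unions of the resulting sets within $\X$. These certify $f$ on $\Omega$ up to $\varepsilon\sum_l\vol(E_l)\le C\varepsilon$.

It remains to define the class. Cover $\X$ by a fixed grid of between $c\rho^{-d}$ and $C\rho^{-d}$ cells of side $\rho$. By disjointness, each cell meets at most $C\rho^d/V$ of the ellipsoids. Let the class consist of the sets that agree, on each cell, with a union of at most $C\rho^d/V$ sets of the form $(\text{ellipsoid})\cap\{p>0\}$, where $\deg p\le k:=\lceil CL\log(1/\varepsilon)\rceil$. We may assume $k\ge\max\{2,L\}$. Put $D=(k+1)^d$. If $2n$ points are distributed with $m_q$ of them in cell $q$, then by \eqref{eq:sauer} the logarithm of the number of traces is at most
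\[
\sum_qC\frac{\rho^d}V\,D\log\big(e(1+m_q/D)\big).
\]
Concavity of the logarithm gives the stated bound.
\end{proof}

\end{document}
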